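# Hardness Thresholds for Tree-Reweighted Inference over the Marginal Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-reweighted (TRW) bound on the log-partition function can be optimized over the marginal polytope by repeatedly calling a MAP solver. We ask whether these calls are needed on models where inference itself is tractable. They are: the bound can be harder to compute than the quantity it bounds. For zero-field Ising models of maximum degree $\Delta$, the bound becomes NP-hard at coupling strength $\Theta(\Delta^{-2})$, and at $\Theta(\Delta^{-3/2})$ on bipartite graphs. The partition function has an FPTAS up to about $1/\Delta$. In terms of a statistic of the locally optimal pseudomarginals, we locate the transition exactly. For attractive models, we show that optimizing the edge appearance probabilities makes every cycle inequality redundant, and in zero field makes the whole marginal polytope redundant. With positive fields the bound is nevertheless NP-hard, although MAP inference is trivial and the partition function has an FPRAS.

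## 1 Introduction

Variational inference replaces the log-partition function of a Markov random field by an optimization problem that is meant to be easier. The TRW bound (Wainwright et al., 2005) makes two replacements. It uses a concave upper bound on the entropy, and it relaxes the marginal polytope to the local polytope.

Several papers undo the second replacement. Sontag and Jaakkola (2007) add cycle inequalities. Belanger et al. (2013) run Frank-Wolfe over the marginal polytope itself, with one MAP call per step. Krishnan, Lacoste-Julien and Sontag (2015) give a provably convergent version of this method. They also optimize the edge appearance probabilities over the spanning tree polytope, and so arrive at the tightest bound in the family.

An NP-hard subroutine seems a fair price, since inference is hard in general. But there are two classical regimes in which the partition function can be efficiently approximated to any accuracy: high temperature, and attractive couplings with fields of one sign. **Is the fully tightened TRW bound tractable there too?**

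Standard arguments do not decide this. First, scaling up the potentials reduces MAP inference to the bound, but it leaves the high-temperature regime and is useless when MAP is easy. Second, membership in the marginal polytope is NP-hard (Pitowsky, 1991), but the optimizer need not approach the hard part of the boundary. Third, optimizing over spanning trees forces ties among the edge mutual informations, which restricts the pseudomarginals that can occur. We will see that this restriction can remove the hardness entirely.

**Contributions.** We answer the question in both regimes. In the table, $\beta$ bounds the couplings, and "local" means that the marginal polytope and the local polytope give the same bound.

| Ising models | Partition function | Fully tightened TRW bound |
|---|---|---|
| zero field, degree $\le\Delta$ | FPTAS if $(\Delta-1)\tanh\beta<1$ | local at $\beta=(2-o(1))\Delta^{-2}$; NP-hard at $(8+o(1))\Delta^{-2}$ |
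| the same, bipartite or triangle-free | the same | transition at $\beta=\Theta(\Delta^{-3/2})$ |
| attractive, zero field | FPRAS | local (but NP-hard with fixed tree weights) |
| attractive, positive fields | FPRAS | NP-hard, yet cycle inequalities never help |

We also define the *load* of a pseudomarginal vector and prove a sharp computational threshold at load one.

## 2 Background

**Markov Random Fields:** Let $G=(V,E)$ be a connected graph with $n$ nodes and maximum degree at most $\Delta$. We consider
$$Z(\theta)=\sum_{x\in\{\pm1\}^V}\exp\Big(\sum_i\theta_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j\Big),\qquad \beta:=\max_{ij}|\theta_{ij}|.$$
The model has *zero field* if all $\theta_i=0$, and is *attractive* if all $\theta_{ij}\ge0$.

For fixed bounds with $(\Delta-1)\tanh\beta<1$, $Z$ has an FPTAS for arbitrary signs and fields (Zhang et al., 2009, Thm. 3, building on Weitz, 2006). For attractive models with all $\theta_i\ge0$ it has an FPRAS (Jerrum and Sinclair, 1993); the fields can be absorbed into one extra spin.

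**Three Polytopes:** The local polytope $\mathbb L$ consists of node distributions $\mu_i$ and edge distributions $\mu_{ij}$ with marginals $\mu_i,\mu_j$. The marginal polytope $\mathcal M$ consists of the *realizable* vectors, which are the marginals of one joint distribution. Between them is the set $\mathbb C$ of vectors that extend to all pairs of nodes so that every triple is realizable. Points of $\mathbb C$ satisfy all cycle inequalities, as one sees by triangulating the cycle.

**Tree-Reweighted Bound:** Let $\mathbb T$ be the spanning tree polytope. Write $H$ for entropy, $I$ for mutual information, and $\langle\theta,\mu\rangle$ for the expected exponent. For $\rho\in\mathbb T$, the function
$$\mathrm{TRW}(\mu;\theta,\rho)=\langle\theta,\mu\rangle+\sum_iH(\mu_i)-\sum_{e}\rho_eI(\mu_e)$$
is concave on $\mathbb L$ (Wainwright et al., 2005). For $\mathcal P\in\{\mathcal M,\mathbb C,\mathbb L\}$ put
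$$B_{\mathcal P}(\theta,\rho)=\max_{\mu\in\mathcal P}\mathrm{TRW}(\mu;\theta,\rho),\qquad B_{\mathcal P}(\theta)=\min_{\rho\in\mathbb T}B_{\mathcal P}(\theta,\rho).$$
Then $\log Z\le B_{\mathcal M}\le B_{\mathbb C}\le B_{\mathbb L}$, and $B_{\mathcal M}(\theta)$ is the bound of Krishnan et al. (2015). By the minimax theorem,
$$B_{\mathcal P}(\theta)=\max_{\mu\in\mathcal P}F(\mu),\qquad F(\mu):=\langle\theta,\mu\rangle+\sum_iH(\mu_i)-\max_T\sum_{e\in T}I(\mu_e),\tag{1}$$
where $T$ ranges over spanning trees. Hence $B_{\mathbb L}$ can be approximated in polynomial time by convex programming. We call a maximizer of $F$ over $\mathbb L$ an *$\mathbb L$-optimum*.

**Hardness:** A bound is *hard* on a class of models if, for every $\varepsilon>0$, it is NP-hard to approximate on that class within additive error $n^{1-\varepsilon}$. Since $F$ is easy to evaluate, finding near-optimal pseudomarginals in $\mathcal M$ is then NP-hard too.

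## 3 The Marginal Polytope at High Temperature

**Motivation:** In zero field, TRW over $\mathbb L$ gives edge $e$ the correlation $\tanh(\theta_e/\rho_e)$. On a $\Delta$-regular graph the average $\rho_e$ is about $2/\Delta$, so TRW inflates weak couplings by a factor of order $\Delta$. Over $\mathbb L$ this only costs accuracy. Over $\mathcal M$, the inflated correlations must come from an actual distribution, which may be forced to live on ground states.

Put $\beta_m:=\frac2m\operatorname{artanh}\frac1m$.

**Theorem 3.1 (Bounded degree).** *Let $m\ge5$ be odd, and consider zero-field models with $\beta\le\beta_m$.*

*(a) If the maximum degree is at most $m-1$, then $B_{\mathcal M}(\theta)=B_{\mathbb L}(\theta)$. This fails for any larger constant in place of $\beta_m$.*

*(b) On graphs of maximum degree at most $2m$, $B_{\mathcal M}(\theta)$ is hard.*

The models in (b) have $\Delta\beta\le4\operatorname{artanh}(1/m)<1$, so their partition function has an FPTAS. At degree 10, for example, the bound is hard at $\beta=0.082$, while the FPTAS applies up to $\beta=0.111$. The ratio of these two thresholds grows linearly with $\Delta$.

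The proof is in Apps. B.2 and C.2. If an odd number $m$ of spins have pairwise correlations $-1/m$, their sum equals $\pm1$ almost surely. A clique with couplings $-\beta_m$ can therefore store one logical spin, although every pair in it is nearly independent.

Restricted Boltzmann machines have no such cliques, and their threshold has a different exponent.

**Theorem 3.2 (Triangle-free and bipartite graphs).** *Consider zero-field models.*

*(a) If $G$ is triangle-free and $\beta\le1/((\Delta+1)\sqrt{2\Delta})$, then $B_{\mathcal M}(\theta)=B_{\mathbb L}(\theta)$.*

*(b) Let $m\ge4$ be a power of four. On bipartite graphs of maximum degree at most $4m$ with $\beta\le\frac2m\operatorname{artanh}(m^{-1/2})$, $B_{\mathcal M}(\theta)$ is hard.*

The proof is in Apps. B.3 and C.3.

Both theorems leave a constant factor open. The gap closes if we measure the pseudomarginals instead of the couplings.

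**Definition 3.3 (Load).** For $\tau\in\mathbb L$, let $\ell_{ij}$ be the least $\ell\ge0$ with $\tau_{ij}\ge(1-\ell)\,\tau_i\otimes\tau_j$ entrywise. The *load* of $\tau$ is
$$\Lambda(\tau)=\max_i\sum_{j:\,ij\in E}\ell_{ij}+\max_e\ell_e .$$

When the node marginals are uniform, $\ell_{ij}$ is the absolute correlation of the edge.

**Theorem 3.4 (Sharp threshold).**

*(a) If some $\mathbb L$-optimum has load at most $1$, then $B_{\mathcal M}(\theta)=B_{\mathbb L}(\theta)$. Arbitrary fields are allowed.*

*(b) For every $\varepsilon>0$ there are constants $\Delta$ and $c>0$ such that approximating $B_{\mathcal M}(\theta)$ within $cn$ is NP-hard, even for zero-field models that have maximum degree at most $\Delta$, satisfy $\Delta\beta\le\varepsilon$, and have an $\mathbb L$-optimum of load at most $1+\varepsilon$.*

The proof is in Apps. B.1 and C.4.

## 4 The Marginal Polytope for Attractive Models

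**Motivation:** For attractive binary models, the local polytope is tight for MAP inference. This does not carry over to TRW with a fixed $\rho$, because the entropy gradient can make the linearized problem repulsive. Optimizing $\rho$ restores much of the tightness.

**Theorem 4.1 (Optimizing over $\mathbb T$ enforces consistency).** *Let the model be attractive.*

*(a) For arbitrary fields, $B_{\mathbb C}(\theta)=B_{\mathbb L}(\theta)$. If all couplings are positive, every $\mathbb L$-optimum lies in $\mathbb C$.*

*(b) In zero field, $B_{\mathcal M}(\theta)=B_{\mathbb L}(\theta)$.*

The proof is in App. D.1. In (1), an edge outside a maximum spanning tree pays nothing until its mutual information reaches the smallest value on its tree path. An attractive model gains by using up this allowance. The data processing inequality then yields the triangle inequalities.

It is natural to expect (b) to hold with fields as well. It does not.

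**Theorem 4.2 (Hardness for attractive models).**

*(a) $B_{\mathcal M}(\theta)$ is hard on attractive models with all $\theta_i>0$.*

*(b) Let $\rho$ be the edge probabilities of the uniform spanning tree. Then $B_{\mathcal M}(\theta,\rho)$ is hard on zero-field attractive models.*

The proof is in Apps. D.2 and D.3. Suppose that many biased spins are positively correlated, with the same small mutual information for every pair. The resulting correlation kernel is positive semidefinite to second order, but it has a negative direction at third order. We turn this defect into a gadget that forces two spins to disagree with positive probability. One copy of the gadget suffices to encode a colouring problem.

## 5 Consequences for Algorithms

**When MAP calls can be skipped:** One can first solve (1) over $\mathbb L$ to any tolerance. If the result has load at most one, it lies in $\mathcal M$ and is optimal there to the same tolerance. For an attractive model, the closure in App. D.1 moves the result into $\mathbb C$ without lowering $F$, so no search for violated cycles is needed. In zero field, symmetrizing and then closing moves it into $\mathcal M$.

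**When they cannot:** The reductions for Theorems 3.1, 3.2 and 4.2 also supply a $\rho$ for which $B_{\mathcal M}(\theta,\rho)$ is hard. Unless P = NP, no polynomial-time method matches the guarantee of Barrier Frank-Wolfe on these classes.

**The order of tightening:** Krishnan et al. (2015) initialize $\rho$ by the matrix-tree theorem, optimize over $\mathcal M$, and then update $\rho$. For zero-field attractive models, Theorems 4.1(b) and 4.2(b) show that the inner problem at the uniform spanning tree weights is NP-hard while the final problem is easy. This is a reason to optimize $\rho$ over $\mathbb L$ before making any MAP call.

**Related Work on the Complexity of Variational Bounds**

Roughgarden and Kearns (2013) and Bresler et al. (2014) relate computations on the marginal polytope to inference, and use hard inference problems to derive hardness. Our instances have tractable inference. Weller et al. (2014) separate the entropy error from the polytope error for the Bethe approximation and study the effect of cycle inequalities. Cosson and Shah (2021) bound the approximation ratio of TRW through the graph density that also appears in App. A.2. We know of no earlier hardness result for TRW over $\mathcal M$ in either tractable regime.

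Several of our tools are borrowed:

- The parameters in Lemma A.2 are the pseudo-moment matching estimates of Wainwright et al. (2003). The optimality condition for $\rho$ is from Wainwright et al. (2005).
- Sampling along a matching is a standard way to find large cuts. App. B.3 follows the idea behind the triangle-free cut bound of Shearer (1992).
- Lemma A.4 is a standard product-graph reduction.
- Closure along a maximum spanning tree is the single-linkage construction. Lauritzen et al. (2019) apply it to correlations in attractive Gaussian models.

## 6 Discussion

Keeping the marginal polytope while approximating the entropy does not give a problem of intermediate difficulty. The true entropy keeps the optimum away from the boundary of $\mathcal M$. The TRW entropy does not, and the optimum can land on faces that encode NP-hard problems.

These are worst-case results, and they do not conflict with the good performance of MAP solvers in practice. We leave two points open. The first is the constant in the $\Delta^{-2}$ threshold, which we place between 2 and 8. The second is whether Theorem 4.2(a) holds at small degree or on grids, since our construction uses a large gadget and unbounded degrees.

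---

## A Preliminaries

### A.1 Summary of the Appendices

This appendix collects the common tools. App. B proves the positive results at high temperature, and App. C proves the corresponding hardness results. App. D treats attractive models. A *maximum tree* for $\mu$ is a spanning tree of maximum weight for the weights $I(\mu_e)$.

### A.2 Zero-Field Models

In zero field, $F$ is concave and invariant under $x\mapsto-x$. It therefore has a *symmetric* maximizer, one with uniform node marginals, over each of our polytopes. Symmetric points of $\mathbb L$ correspond to arbitrary correlations $r_{ij}=\mathbb E x_ix_j\in[-1,1]$. At such a point,
$$F=n\log2+\sum_e\theta_er_e-\max_T\sum_{e\in T}\phi(r_e),\qquad \phi(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).$$
The function $\phi$ is even and convex, with $\phi'=\operatorname{artanh}$ and $\phi(r)\le r^2$.

**Lemma A.1 (Size of optimal correlations).** *Let $\tau$ be a symmetric $\mathbb L$-optimum of a zero-field model. Suppose all edges of a set $A$ have $|r_e|=r$, and every maximum tree contains at least $k>0$ of them. Then $r\le\tanh(\sum_{e\in A}|\theta_e|/k)$.*

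*Proof.* Let $\rho$ minimize $B_{\mathbb L}(\theta,\cdot)$. By (1), $(\tau,\rho)$ is a saddle point. So $\rho$ is a mixture of maximum trees, and $\sum_{e\in A}\rho_e\ge k$. Also, $r_e$ maximizes $\theta_er_e-\rho_e\phi(r_e)$. Hence $\rho_e\operatorname{artanh}r=|\theta_e|$ for every $e\in A$ with $\rho_e>0$. Sum over these edges. ∎

A graph on $s\ge2$ nodes with maximum degree at most $d$ has at most $\frac12\min\{s(s-1),sd\}\le\frac12(s-1)(d+1)$ edges. Applying this to each component, a maximal forest in an edge set $A$ of maximum degree at most $d$ has size
$$\operatorname{rank}(A)\ge2|A|/(d+1).\tag{2}$$
If $A$ is the set of edges with the largest $|r_e|$, every maximum tree contains $\operatorname{rank}(A)$ of them. Lemma A.1 gives
$$\max_e|r_e|\le\tanh\big(\beta(d+1)/2\big),\tag{3}$$
where $d\le\Delta$ is the maximum degree of this set $A$.

### A.3 Prescribing the Optimum

Let $\tau\in\mathbb L$ have positive entries, and let $\rho\in\mathbb T$. Define $\theta=\theta(\tau,\rho)$ and a constant $C$ by the identity
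$$\sum_i\log\tau_i(x_i)+\sum_{ij}\rho_{ij}\log\frac{\tau_{ij}(x_i,x_j)}{\tau_i(x_i)\tau_j(x_j)}=\sum_i\theta_ix_i+\sum_{ij}\theta_{ij}x_ix_j-C.\tag{4}$$
For symmetric $\tau$, this gives $\theta_i=0$ and $\theta_e=\rho_e\operatorname{artanh}r_e$.

Call $\rho$ *compatible* if it is a mixture of maximum trees for $\tau$. Say that $\mu$ is *within $\eta$* of $\tau$ if $\|\mu_e-\tau_e\|_1\le\eta$ for all $e$. Call $\tau$ *$\eta$-far* if no $\mu\in\mathcal M$ is within $\eta$ of it.

**Lemma A.2 (Target lemma).** *Let $\theta=\theta(\tau,\rho)$.*

*(i) If $\tau\in\mathcal P$, then $B_{\mathcal P}(\theta,\rho)=C$. If also $\rho$ is compatible, then $B_{\mathcal P}(\theta)=C$.*

*(ii) If $\tau$ is $\eta$-far, then $B_{\mathcal M}(\theta)\le B_{\mathcal M}(\theta,\rho)\le C-\frac12\eta^2\min_e\rho_e$.*

*Proof.* Write $\rho$ as a mixture of trees $T$ with weights $\lambda_T$. For $\mu\in\mathbb L$, let $\mu^T$ be the distribution that is Markov on $T$ and has the marginals of $\mu$ there. By (4), data processing and Pinsker's inequality, for every edge $e$,
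$$C-\mathrm{TRW}(\mu;\theta,\rho)=\sum_T\lambda_T\mathrm{KL}(\mu^T\|\tau^T)\ge\rho_e\mathrm{KL}(\mu_e\|\tau_e)\ge\tfrac12\rho_e\|\mu_e-\tau_e\|_1^2.$$
This proves (ii). The left side vanishes at $\mu=\tau$, and compatibility gives $F(\tau)=\mathrm{TRW}(\tau;\theta,\rho)$. Together with (1), this proves (i). ∎

**Lemma A.3 (Amplification).** *Suppose a polynomial-time reduction from an NP-hard problem produces $(G,\tau,\rho)$, with $\tau,\rho$ computable to any inverse-polynomial accuracy. Suppose the entries of $\tau$ are bounded below by a positive constant, and those of $\rho$ by $1/\mathrm{poly}(n)$. Suppose $\tau\in\mathcal M$ on YES instances and $\tau$ is $1/\mathrm{poly}(n)$-far on NO instances.*

*Then $B_{\mathcal M}(\theta,\rho)$ is hard on chains of copies of $\theta(\tau,\rho)$, rounded toward zero and joined by bridges of zero coupling. If $\rho$ is compatible, $B_{\mathcal M}(\theta)$ is hard too.*

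*Proof.* Lemma A.2 gives a gap $g\ge1/\mathrm{poly}(n)$ below the computable value $C$. Both bounds are 1-Lipschitz in $\theta$ for the $\ell_1$ norm. Rounding to $O(\log n)$ bits thus leaves a gap $g/2$.

Join $K$ copies in a chain, with $\rho_e=1$ on the bridges. Both bounds are multiplied by $K$: a bridge contributes $-I(\mu_e)\le0$, and it contributes zero when the copies are independent. For fixed $\varepsilon$, a polynomial $K$ gives $Kg/8>(Kn)^{1-\varepsilon}$. ∎

Rounding toward zero preserves our sign conditions and coupling bounds. We attach bridges at nodes whose degree is below the permitted maximum.

### A.4 The Source Problem

**Lemma A.4.** *Given a connected graph $\Gamma$, it is NP-hard to distinguish the following cases.*

- *YES: $\Gamma$ is 3-colourable.*
- *NO: no vertex set meets every triangle of $\Gamma$ in exactly one vertex.*

*Proof.* We reduce from positive 1-in-3-SAT with three distinct variables per clause (Schaefer, 1978). For each clause $Q$, take the graph on $\mathbb Z_3^Q$ in which two tuples are adjacent when they differ in every coordinate.

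For $z\in Q$, write $(z;a,b)$ for the tuple with entry $b$ at $z$ and $a$ elsewhere. Identify the tuples $(z;a,b)$ across all clauses containing $z$. Also identify equal constant tuples across all clauses. No two tuples of one clause are identified, so merging parallel edges gives a simple connected graph $\Gamma$.

Given a solution, colour each tuple by its entry at the true variable of its clause. The tuple $(z;a,b)$ receives $b$ if $z$ is true and $a$ otherwise. So the colouring is well defined, and it is proper.

Conversely, suppose $A$ meets every triangle exactly once. In $\mathbb Z_3^Q$ every edge lies in a triangle, and the cosets of $\langle(1,1,1)\rangle$ are nine disjoint triangles. Thus $A$ restricts to an independent set of size nine. Every such set has the form $\{w:w_z=c\}$ (Greenwell and Lovász, 1974). Say that $Q$ *selects* this $z$.

For $z'\in Q$, the set $\{(a,b):(z';a,b)\in A\}$ is $\{b=c\}$ if $Q$ selects $z'$, and $\{a=c\}$ otherwise. This set does not depend on $Q$. Hence the selected variables form a solution. ∎

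## B Realizability at High Temperature

### B.1 Proof of Theorem 3.4(a)

We show that $\Lambda(\tau)\le1$ implies $\tau\in\mathcal M$. By Edmonds (1965), a nonnegative vector $\ell$ gives the edge probabilities of a random matching if two conditions hold. Its sum at each node must be at most $1$, and its sum inside each set of odd size $s$ must be at most $(s-1)/2$.

Put $a=\max_e\ell_e$. The node sums are at most $1-a$. The sum inside a set of size $s$ is at most $\frac12\min\{s(s-1)a,\ s(1-a)\}$. This is at most $(s-1)/2$, by the first term if $sa\le1$ and by the second otherwise.

Draw such a matching. On each matched edge $ij$, independently draw the two spins from
$$\big(\tau_{ij}-(1-\ell_{ij})\,\tau_i\otimes\tau_j\big)/\ell_{ij},$$
which is a distribution with marginals $\tau_i,\tau_j$. Draw every remaining spin independently from $\tau_i$. An unmatched edge has independent endpoints, so every edge has marginal $\tau_{ij}$. ∎

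### B.2 Proof of Theorem 3.1(a)

By (3), a symmetric $\mathbb L$-optimum has $|r_e|\le\tanh(m\beta_m/2)=1/m$. Its load is at most $(m-1)/m+1/m=1$, so it lies in $\mathcal M$.

For sharpness, take $K_m$ with all couplings equal to $-\beta$, where $\beta>\beta_m$. This model is $\theta(\tau,\rho)$ for $r_e=-\tanh(m\beta/2)<-1/m$ and the compatible choice $\rho_e=2/m$. A realization of $\tau$ would have $\mathbb E(\sum_ix_i)^2<1$, which is impossible for odd $m$. Since $\mathcal M$ is closed, Lemma A.2 gives $B_{\mathcal M}(\theta)<C=B_{\mathbb L}(\theta)$. ∎

### B.3 Proof of Theorem 3.2(a)

By (3), a symmetric $\mathbb L$-optimum has $|r_e|\le1/\sqrt{8\Delta}$. For independent fair signs, put $\kappa_d=\mathbb E|x_1+\dots+x_d|/d$. Khinchin's inequality gives $\kappa_d\ge1/\sqrt{2d}$ (Szarek, 1976).

Mark each node independently with probability $1/2$, and give the marked nodes independent fair signs. An unmarked node $j$ with $d$ marked neighbours takes the sign of $\sum_is_{ij}x_i$ over those neighbours, with a fair coin if the sum is zero. Here the $s_{ij}$ are independent signs of mean $2r_{ij}/\kappa_d\in[-1,1]$.

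Given the marks, every spin has mean zero. An edge with exactly one marked endpoint has correlation $\kappa_d\,\mathbb Es_{ij}=2r_{ij}$. Every other edge has independent endpoints, because adjacent nodes have no common neighbour. Averaging over the marks gives correlation $r_{ij}$. ∎

## C Hardness at High Temperature

### C.1 A System of Logical Spins

Take $\Gamma$ from Lemma A.4, and add a vertex $o$ adjacent to all others. Call the result $\Gamma^+$, and let $N$ be its number of vertices. Replace each vertex by a path of copies, one for each incident edge, and let each edge of $\Gamma^+$ join the corresponding copies.

The resulting graph $D$ is connected and has maximum degree at most three. Put $c_{uv}=1$ on its path edges and $c_{uv}=-1/3$ on the others.

**Lemma C.1.** *In the YES case, there are mean-zero random signs $\sigma_u$ with $\mathbb E\sigma_u\sigma_v=c_{uv}$ on all edges of $D$. In the NO case, no random signs satisfy $\operatorname{sign}(c_{uv})\,\mathbb E\sigma_u\sigma_v\ge|c_{uv}|-N^{-4}$ on all edges.*

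*Proof.* In the YES case, 4-colour $\Gamma^+$. Give the sign $+1$ to two colours chosen uniformly at random, and $-1$ to the others. Copies inherit the sign of their vertex.

Conversely, suppose the inequalities hold with $\eta=N^{-4}$. Each path edge is cut with probability at most $\eta/2$, and each other edge with probability at least $2/3-\eta/2$. Represent each vertex by its first copy. Then each edge of $\Gamma^+$ is cut with probability at least $2/3-N\eta$.

A triangle of $\Gamma$ forms a $K_4$ with $o$. At most four of its six edges are cut, with equality exactly for a 2–2 split. So it fails to split evenly with probability at most $6N\eta$. There are fewer than $N^3/6$ triangles, so some outcome splits all these $K_4$'s evenly. Then $\{v:\sigma_v=\sigma_o\}$ meets every triangle exactly once. ∎

### C.2 Proof of Theorem 3.1(b)

**The target.** Replace each node $u$ of $D$ by a clique $Q_u$ of $m$ spins, and write $S_u$ for their sum. For each edge $uv$ of $D$, add a *connector* spin $y$ adjacent to all of $Q_u\cup Q_v$. Clique spins have degree at most $m+2$, and connectors have degree $2m$.

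For this edge put $s=\operatorname{sign}c_{uv}$ and $b=(1+|c_{uv}|)/2\in\{1,\frac23\}$. Let $\tau$ be symmetric, with correlation

- $-1/m$ inside each clique;
- $b/m$ between $y$ and each spin of $Q_u$;
- $sb/m$ between $y$ and each spin of $Q_v$.

**The tree weights.** Fix a spanning tree of $D$ that contains all path edges. Draw a uniform spanning tree in each clique. Join the connector of each edge of the fixed tree to one uniformly random spin in each of its two cliques. Join every other connector to one uniformly random neighbour.

The result is a spanning tree. There are only two absolute correlations, and this tree spans each component formed by the edges with the larger one. So it is a maximum tree, and its edge probabilities $\rho$ are compatible. They lie in $[\frac1{2m},\frac2m]$, which gives $|\theta_e|\le\beta_m$.

**YES case.** Draw $\sigma$ from Lemma C.1. Draw each clique uniformly subject to $S_u=\sigma_u$. Set $y=\sigma_u$ if $\sigma_u=s\sigma_v$, an event of probability $b$. Otherwise let $y$ be a fair coin. Since $S_u^2=1$, the clique correlations are $-1/m$. Since $\mathbb E[x_i\mid\sigma]=\sigma_u/m$ for $i\in Q_u$, the connector correlations are as prescribed.

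**NO case.** Suppose a distribution has marginals within $\eta$ of $\tau$. Then $\mathbb E(S_u^2-1)\le m^2\eta$. The sum $S_u$ is odd, so $\sigma_u:=\operatorname{sign}S_u$ satisfies $|S_u-\sigma_u|\le S_u^2-1$. Hence both $\mathbb Ey\sigma_u$ and $s\,\mathbb Ey\sigma_v$ are at least $b-2m^2\eta$.

The pointwise inequality $y(\sigma_u+s\sigma_v)\le1+s\sigma_u\sigma_v$ now gives
$$s\,\mathbb E\sigma_u\sigma_v\ge|c_{uv}|-4m^2\eta.$$
By Lemma C.1, $\tau$ is $(4m^2N^4)^{-1}$-far. Lemma A.3 completes the proof. ∎

### C.3 Proof of Theorem 3.2(b)

**The target.** Let $m=4^k$. Let $W$ be the orthogonal matrix with entries $(-1)^{z\cdot z'}/\sqrt m$, for $z,z'\in\mathbb F_2^{2k}$. Orient the edges of $D$ arbitrarily.

Give each node $u$ of $D$ two blocks of spins $x^u,y^u\in\{\pm1\}^m$. Join $y^u$ completely to $x^u$. For each oriented edge $uv$, also join $y^u$ completely to $x^v$. This graph is bipartite, with maximum degree at most $4m$. Let $\tau$ be symmetric, with correlations
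$$\mathbb E\,y^u(x^u)^\top=W,\qquad\mathbb E\,y^u(x^v)^\top=c_{uv}W.$$

**The tree weights.** Draw a uniform spanning tree on each pair of blocks $x^u,y^u$. Take all path edges of $D$, together with a uniform spanning tree of $\Gamma^+$. Represent each chosen edge of $D$ by one of its $m^2$ spin edges, chosen uniformly.

As before, this is a maximum tree. In a uniform spanning tree, an edge appears with probability equal to its effective resistance, which is at least the reciprocal of the number of vertices. So $1/(m^2N)\le\rho_e\le2/m$, and $|\theta_e|\le\frac2m\operatorname{artanh}(m^{-1/2})$.

**YES case.** Draw $w\in\mathbb F_2^{2k}$ uniformly and independently of $\sigma$. Consider the bent function
$$f(z)=(-1)^{z_1z_2+\dots+z_{2k-1}z_{2k}+w\cdot z}.$$
Then $\mathbb Eff^\top$ is the identity. Also $Wf\in\{\pm1\}^m$, because each entry of $\sqrt m\,Wf$ factors into $k$ sums equal to $\pm2$. Setting $x^u=\sigma_uf$ and $y^u=\sigma_uWf$ realizes $\tau$.

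**NO case.** Suppose a distribution has marginals within $\eta\le1$ of $\tau$. With constants depending only on $m$,
$$\mathbb E\|y^u-Wx^u\|^2=2m-2\,\mathbb E\langle y^u,Wx^u\rangle=O(\eta).$$
By orthogonality of $W$ and the Cauchy–Schwarz inequality,
$$\mathbb E\langle x^u,x^v\rangle=\mathbb E\langle y^u,Wx^v\rangle+O(\sqrt\eta)=mc_{uv}+O(\sqrt\eta).$$
Reading all blocks $x^u$ at one common, uniformly random coordinate gives signs with correlations $c_{uv}+O(\sqrt\eta)$. By Lemma C.1, $\tau$ is $\Omega(N^{-8})$-far. Apply Lemma A.3. ∎

### C.4 Proof of Theorem 3.4(b)

Here let $D$ be any connected cubic graph, with $N$ nodes, and put $\mathrm{OPT}=\max_\sigma(-\sum_{uv}\sigma_u\sigma_v)$. For some constant $g>0$, it is NP-hard to approximate OPT within $gN$. This is the inapproximability of maximum cut on cubic graphs (Berman and Karpinski, 1999), applied to each component.

Let $K=\lceil4/g\rceil$, let $m\ge2K$ be odd, and put $\gamma=K/m^4$. Choose a rational $\beta\in[\beta_m+3\gamma,\beta_m+4\gamma]$. Replace each node $u$ by an $m$-clique $Q_u$ with couplings $-\beta$. Join adjacent cliques completely, with couplings $-\gamma$. The degrees are below $4m$, and $\Delta\beta=O(1/m)$. The exponent of the model is
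$$\tfrac\beta2N(m-1)-\tfrac\beta2\sum_u(S_u^2-1)-\gamma\sum_{uv}S_uS_v.\tag{5}$$
Put $C=Nm\log2+N(m-1)\big(\beta/2-\phi(1/m)\big)$. We claim that
$$C+\gamma(\mathrm{OPT}-N/K)\le B_{\mathcal M}(\theta)\le C+\gamma\,\mathrm{OPT}.\tag{6}$$

**Upper bound.** Let $\mu\in\mathcal M$ be symmetric. Average over uniform spanning trees of the cliques, and then use the tangent to $\phi$ at $-1/m$. This gives
$$\max_T\sum_{e\in T}\phi(r_e)\ge\frac2m\sum_u\sum_{e\subset Q_u}\phi(r_e)\ge N(m-1)\phi(1/m)-\frac{\beta_m}2\sum_u\mathbb E(S_u^2-1).$$
With $\sigma_u=\operatorname{sign}S_u$, we have pointwise
$$-S_uS_v\le-\sigma_u\sigma_v+|S_uS_v|-1\le-\sigma_u\sigma_v+\tfrac12(S_u^2-1)+\tfrac12(S_v^2-1).$$
Combining these with (5) yields
$$F(\mu)\le C+\gamma\,\mathrm{OPT}-\tfrac12(\beta-\beta_m-3\gamma)\sum_u\mathbb E(S_u^2-1)\le C+\gamma\,\mathrm{OPT}.$$

**Lower bound.** Take an optimal $\sigma$ with a random global sign. Given $\sigma$, draw the cliques independently and uniformly subject to $S_u=\sigma_u$. The correlations are $-1/m$ inside cliques and $\pm1/m^2$ between them. A maximum tree therefore has weight
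$$N(m-1)\phi(1/m)+(N-1)\phi(m^{-2}).$$
The last term is at most $N/m^4=\gamma N/K$. This proves (6).

Consequently, approximating $B_{\mathcal M}(\theta)$ within $\gamma gN/2=\gamma gn/(2m)$ is NP-hard.

**The load.** Take a symmetric $\mathbb L$-optimum. Let $r'$ be the largest absolute correlation on edges between cliques. Let $A$ be the set of such edges attaining it, and let $A'$ be the image of $A$ in $D$.

A maximum tree joins the ends of each edge of $A$ by a path with absolute correlations at least $r'$. Such a path can move between cliques only along $A$. By (2), the tree thus contains at least $\operatorname{rank}(A')\ge|A'|/2\ge|A|/(2m^2)$ edges of $A$. Lemma A.1 gives
$$r'\le2m^2\gamma=2K/m^2\le1/m.$$

If the largest absolute correlation overall exceeds $r'$, it is attained only inside cliques. Then (3) with $d\le m-1$ bounds it by $\tanh(m\beta/2)\le1/m+2K/m^3$. In either case,
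$$\Lambda\le m\Big(\frac1m+\frac{2K}{m^3}\Big)+3m\cdot\frac{2K}{m^2}\le1+\frac{8K}m.$$
Taking $m$ large in terms of $\varepsilon$ finishes the proof. ∎

## D Attractive Models

We describe a point of $\mathbb L$ by $p_i=\Pr(x_i=1)$ and $\xi_{ij}=\Pr(x_i=x_j=1)$.

### D.1 Proof of Theorem 4.1

For $t\ge0$, let $\Xi_t(p,q)$ be the largest value of $\Pr(x=y=1)$ subject to $\Pr(x=1)=p$, $\Pr(y=1)=q$ and $I(x;y)\le t$. It is nondecreasing in $t$ and lies between $pq$ and $\min\{p,q\}$. We claim that
$$\Xi_t(p,q)-\Xi_t(p',q)\le\max\{p-p',0\}.\tag{7}$$
Take a pair $(x,y)$ attaining $\Xi_t(p,q)$. Use an independent coin to change the marginal of $x$ to $p'$, only raising $x$ if $p'\ge p$ and only lowering it otherwise. By data processing, the mutual information stays at most $t$. The probability that both spins equal $1$ falls by at most $\max\{p-p',0\}$. This proves (7).

**The closure.** Let $\mu\in\mathbb L$, and let $T$ be a maximum tree for $\mu$. For every pair $i\ne j$, let $t_{ij}$ be the smallest $I(\mu_e)$ on the path from $i$ to $j$ in $T$. Then:

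- $t_e\ge I(\mu_e)$ on $E$, with equality on $T$;
- $T$ is also a maximum-weight spanning tree for the weights $t_e$;
- $t_{jk}\ge\min\{t_{ij},t_{ik}\}$ for all triples.

Define $\bar\mu$ by keeping the node marginals and setting $\bar\xi_{ij}=\Xi_{t_{ij}}(p_i,p_j)$. The first property gives $\bar\xi_e\ge\xi_e$, so $\langle\theta,\bar\mu\rangle\ge\langle\theta,\mu\rangle$. Since $I(\bar\mu_e)\le t_e$, the first two properties show that the spanning tree term in (1) does not increase. Thus $F(\bar\mu)\ge F(\mu)$. If all couplings are positive, the inequality is strict unless $\bar\mu=\mu$ on $G$.

**Part (a).** Locally consistent marginals on three binary variables are realizable exactly when
$$\bar\xi_{ij}+\bar\xi_{ik}-\bar\xi_{jk}\le p_i\ \text{ for each choice of }i,\qquad p_i+p_j+p_k-\bar\xi_{ij}-\bar\xi_{ik}-\bar\xi_{jk}\le1$$
(Pitowsky, 1991). The last inequality holds for independent spins, and so it holds here because $\bar\xi_{ij}\ge p_ip_j$.

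For the first, exchange $j$ and $k$ if necessary so that $t_{jk}\ge t_{ik}$. Monotonicity in $t$ and (7) give $\bar\xi_{ik}-\bar\xi_{jk}\le\max\{p_i-p_j,0\}$. Adding $\bar\xi_{ij}\le\min\{p_i,p_j\}$ gives the inequality. Hence $\bar\mu\in\mathbb C$.

**Part (b).** Start from a symmetric $\mathbb L$-optimum. Its closure has correlations $\bar r_{ij}=\min|r_e|$, with the minimum taken over the path in $T$. Draw $\omega$ uniformly from $[0,1]$, and delete the edges of $T$ with $|r_e|<\omega$. Give each remaining component an independent fair sign. Nodes $i,j$ share a component with probability $\bar r_{ij}$, so this distribution realizes $\bar\mu$. ∎

### D.2 A Gadget that Forces Disagreement

For an edge marginal with positive entries, define $h_i$, $J_{ij}$ and $u_{j\to i}$ by
$$\log\tau_i=h_ix_i+\text{const},\qquad\log\frac{\tau_{ij}}{\tau_i\tau_j}=J_{ij}x_ix_j-u_{j\to i}x_i-u_{i\to j}x_j+\text{const}.$$
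Then (4) reads
$$\theta_{ij}=\rho_{ij}J_{ij},\qquad\theta_i=h_i-\sum_j\rho_{ij}u_{j\to i}.\tag{8}$$
Positive covariance gives $J_{ij}>0$, and $p_i>1/2$ gives $h_i>0$.

**Lemma D.1 (Equal informations need not be realizable).** *On some complete graph there is $\tau\in\mathbb L\setminus\mathcal M$ with positive entries and the following properties.*

- *All $p_i$ are rational and exceed $1/2$.*
- *All edges have positive covariance and the same rational mutual information.*
- *$|u_{j\to i}|\le h_i/4$ for all $i\ne j$.*

*Proof.* Fix three distinct rationals in $(1/2,1)$, which we call types. A standardized spin of type $p$ has third moment $s=(1-2p)/\sqrt{p(1-p)}$ and fourth moment $s^2+1$. The three types have distinct third moments $s_1,s_2,s_3$.

A pair of standardized spins $X,X'$ with correlation $R$ has density $1+RXX'$ relative to the independent pair. Expanding $(1+z)\log(1+z)$ gives
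$$I=\frac{R^2}2-\frac{ss'}6R^3+\frac{(s^2+1)(s'^2+1)}{12}R^4+O(R^5).$$
Set $I=\alpha^2/2$ and solve for $R>0$. For types $k$ and $l$, the result is
$$R_{kl}=\alpha+\frac{s_ks_l}6\alpha^2+\Big(\frac{5s_k^2s_l^2}{72}-\frac{(s_k^2+1)(s_l^2+1)}{12}\Big)\alpha^3+O(\alpha^4).$$
Choose $w\in\mathbb R^3\setminus\{0\}$ with $\sum_kw_k=\sum_kw_ks_k=0$. The Vandermonde determinant shows that $\sum_kw_ks_k^2\ne0$. Hence
$$w^\top Rw=-\frac{\alpha^3}{72}\Big(\sum_kw_ks_k^2\Big)^2+O(\alpha^4)<0$$
for small $\alpha>0$.

As $\alpha\to0$, the pair marginals tend to product distributions, so $u_{j\to i}\to0$. Fix a rational $\alpha$ small enough for all the listed properties. Take $M$ nodes of each type, with these pair marginals. In any realization, the averages $\bar X_k$ over the three types would satisfy
$$\mathbb E\Big(\sum_kw_k\bar X_k\Big)^2=w^\top Rw+\frac1M\sum_kw_k^2(1-R_{kk}).$$
The right side is negative for large $M$. ∎

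**The gadget.** The marginals of Lemma D.1 are realizable on a Hamiltonian path $P$ of the complete graph. Add the other edges one at a time. Let $ab$ be the first edge that destroys realizability, and let $G_0$ be the graph just before it is added.

The *gadget* consists of $G_0$, a new node $a'$ of the same type as $a$, and an edge $a'b$ carrying the marginal $\tau_{ab}$. It is realizable because $a'$ is a leaf.

Let $3\delta$ be the minimum of $\Pr(x_a\ne x_{a'})$ over its realizations. Then $\delta>0$, since a realization with $x_a=x_{a'}$ would realize $G_0+ab$. Writing $p=p_a>1/2$, we also have $3\delta\le2(1-p)$.

This minimum is a linear program whose dual feasible region is a rational polyhedron. So there are rational-valued functions $f_e$ on the gadget edges with
$$\mathbf 1[x_a\ne x_{a'}]\ge\sum_ef_e(x_e)\ \text{ for all }x,\qquad\sum_e\mathbb E_{\tau_e}f_e=3\delta.\tag{9}$$
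The gadget and the $f_e$ are fixed finite objects, independent of the input to the reduction. The gadget marginals can be computed by bisection, and then (9) gives $\delta$, to any inverse-polynomial accuracy.

### D.3 Proof of Theorem 4.2

**The target.** Let $\Gamma$ from Lemma A.4 have vertices $v_1,\dots,v_N$. For each $i<N$, add a new vertex adjacent to $v_i$ and $v_{i+1}$. The resulting graph $\Gamma'$ has a Hamiltonian path, and it is 3-colourable if $\Gamma$ is.

The *core* consists of $\Gamma'$, the gadget nodes $a,a'$, and two new nodes $y_1,y_2$. Besides the edges of $\Gamma'$, it has the edges
$$av,\ vy_1,\ vy_2\quad(v\in\Gamma'),\qquad y_1y_2,\ y_1a',\ y_2a'.$$
Every core node has marginal $p$, and every core edge has disagreement probability $\delta$. The entries of this edge marginal are $p-\frac\delta2,\ \frac\delta2,\ \frac\delta2,\ 1-p-\frac\delta2$. Since $\delta\le\frac23(1-p)<2p(1-p)$, the entries and the covariance are positive.

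Let $G$ be the union of the core and the gadget, and let $\tau$ consist of their marginals.

**YES case.** Realize the gadget with $\Pr(x_a\ne x_{a'})=3\delta$. Let $V_1,V_2,V_3$ be the colour classes of $\Gamma'$. Independently choose $A$ uniformly from the six sets
$$\{a'\},\quad\{a',y_1\},\quad\{a',y_2\},\quad\{a',y_1,y_2\}\cup(V(\Gamma')\setminus V_k)\ \ (k=1,2,3).$$
Core nodes in $A$ copy $x_{a'}$, and the others copy $x_a$. Every core node then has marginal $p$. Every core edge is cut by exactly two of the six sets, so it disagrees with probability $\delta$. Thus $\tau\in\mathcal M$.

**NO case.** Suppose a distribution has marginals within $\eta$ of $\tau$. Implied constants below depend only on the gadget. Write $d_{ij}=\mathbf 1[x_i\ne x_j]$, and let $A$ be the set of core nodes that disagree with $a$. By (9), $\mathbb Ed_{aa'}\ge3\delta-O(\eta)$.

For $v\in\Gamma$ and $j\in\{1,2\}$, the variable
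$$d_{av}+d_{vy_j}+d_{y_ja'}-d_{aa'}$$
is nonnegative and has mean $O(\eta)$. It is at least $1$ when $v\in A$ and $y_j\notin A$. Let $Y$ be the indicator that both $y_1$ and $y_2$ lie in $A$. It follows that
$$\Pr(v\in A,\ Y=0)=O(\eta).\tag{10}$$

The inequalities $d_{aa'}-d_{y_ja'}\le d_{ay_j}\le d_{av}+d_{vy_j}$ give $\mathbb Ed_{ay_j}=2\delta+O(\eta)$. Since $Y=\frac12(d_{ay_1}+d_{ay_2}-d_{y_1y_2})$, we get $\mathbb EY=\frac32\delta+O(\eta)$.

Fix a triangle of $\Gamma$, and let $U$ be the number of its vertices in $A$. Then $\mathbb EU=3\delta+O(\eta)$. The triangle has $U(3-U)$ disagreeing edges, and their expected number is $3\delta+O(\eta)$. So $\mathbb EU^2=6\delta+O(\eta)$. By (10), $\mathbb E[UY]=3\delta+O(\eta)$. Therefore
$$\mathbb E(U-2Y)^2=6\delta-12\delta+6\delta+O(\eta)=O(\eta).$$

Let $\eta$ be a sufficiently small constant times $N^{-3}$. A union bound then gives an outcome with $Y=1$ and with $U=2$ for every triangle. In that outcome, the complement of $A$ meets every triangle exactly once. This is a contradiction, so $\tau$ is $\Omega(N^{-3})$-far.

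**The tree weights.** Mutual information is constant on the core edges and constant on the gadget edges. Both parts are connected, they share only $a$ and $a'$, and neither contains the edge $aa'$. So every edge $e$ lies in some maximum tree $T_e$. This is immediate if the two informations are equal. Otherwise it holds because contracting the heavier part turns no lighter edge into a loop.

Let $T_0$ consist of:

- the path $P$ through $G_0$;
- a core path that starts at $a$, runs through all of $\Gamma'$, and ends with $y_1,y_2$;
- the heavier of the edges $y_2a'$ and $ba'$, or either one in case of a tie.

This spanning tree contains a spanning tree of the heavier part, so it is a maximum tree. Identifying trees with their indicator vectors, put
$$\rho=(1-\lambda)T_0+\frac\lambda{|E|}\sum_eT_e,\qquad\lambda=\frac cn,$$
for a small constant $c>0$. This $\rho$ is compatible, and $\rho_e\ge\lambda/|E|$.

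**The signs.** By (8), all couplings are positive. On a core edge,
$$h_i-u_{j\to i}=\frac14\log\frac{p-\delta/2}{1-p-\delta/2}>\frac14\log\frac p{1-p}=\frac{h_i}2,$$
so $u_{j\to i}<h_i/2$. On a gadget edge, $u_{j\to i}\le h_i/4$.

In $T_0$, node $a$ meets one core edge and at most two gadget edges. Every other node meets either at most two edges, all in the core, or at most three edges, all in the gadget. By (8), all fields of $\theta(\tau,T_0)$ therefore exceed a positive constant.

Passing from $T_0$ to $\rho$ changes each field by $O(\lambda n)=O(c)$. For small $c$, the fields stay bounded away from zero. Lemma A.3 now proves (a).

**Part (b).** Use the same core with $p=1/2$ and $\delta=1/8$. Replace the gadget by a single edge $aa'$ with disagreement probability $3/8$. The YES and NO arguments are unchanged, with this edge supplying the estimate on $\mathbb Ed_{aa'}$.

The target is symmetric and positively correlated, so $\theta(\tau,\rho)$ is attractive with zero field for every $\rho$. Take $\rho$ from the uniform spanning tree. It is computable in polynomial time and satisfies $\rho_e\ge1/n$. It is also unchanged on each copy when copies are joined by bridges. Lemma A.3 applies, since its statement for fixed $\rho$ does not require compatibility. ∎
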